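# On the Peak Age of Information Achievable by Remembering One Service Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** When service times are i.i.d. with a known distribution, fixed preemption thresholds yield the minimum average peak Age of Information $\zeta^*$, and past service times are of no use. We ask what the last delivered service time is worth when the distribution is unknown. Suppose the smallest possible service time $x_{\min}$ is positive, and let $L=\ln(\zeta^*/x_{\min})$. Policies that forget everything at each delivery lose a factor $\Omega(L)$ in the worst case. We show that dividing the last delivered service time by the square root of a fresh uniform variable gives thresholds that lose at most $\sqrt{L/2}+5$. Among policies that multiply this service time by i.i.d. factors, this is the only one whose worst-case loss is asymptotically minimal as $L\to\infty$. Remembering $k$ service times gives a loss of $O(L^{1/(k+1)})$. On distributions with $n$ finite values, the best worst-case loss is $\Theta(\sqrt n)$ among policies that draw i.i.d. thresholds from a law determined by the last delivered service time.

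## I. Introduction

Age of Information (AoI) measures how old the freshest update at a monitor is. The average peak AoI (PAoI) averages this age over the instants just before deliveries. If service times vary widely, a source can reduce it greatly by dropping a slow update and sending a new one.

Champati, Avula, Oechtering and Gross [1] determined the minimum average PAoI for i.i.d. service times. They formulated a Markov decision problem whose state is the service time of the last delivered update. They found that the optimal policy ignores this state and uses a fixed threshold. Computing the threshold requires the service-time distribution, and when it is unknown they suggested using the median.

The median can be arbitrarily bad (Section III). Another option is to run a universal restart sequence after each delivery, but Luby, Sinclair and Zuckerman [2] showed that such sequences lose a logarithmic factor. Meanwhile the monitor already holds some information about the distribution, because its age just after a delivery *is* the last service time. This leads to our question: *the state of the problem in [1] is useless when the distribution is known, so how useful is it when the distribution is unknown?*

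The difficulty is that the remembered value is not a fair sample. It was selected by the previous thresholds, and the next delivery overwrites it. Short thresholds therefore lead to shorter ones, and long thresholds to longer ones.

We show that these effects balance exactly under the rule

$$\text{threshold}=\frac{\text{last delivered service time}}{\sqrt U},$$

where $U$ is uniform on $(0,1)$ and is redrawn for every request. The rule has no parameter and no unit of time. For $x_{\min}>0$, it replaces the logarithmic loss by its square root (Theorem 2). It is the unique asymptotically optimal rule of the form "last delivered service time times an i.i.d. factor" (Theorem 3). On $n$-valued distributions, no other dependence of i.i.d. thresholds on that service time improves its order (Theorem 4).

Section II gives the model, and Section III defines the policies. Sections IV and V contain the upper and lower bounds. Related work, numerical values and conclusions follow in Sections VI–VIII. The longer proofs are in the Appendix.

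## II. System Model and Problem Statement

We use the model of [1]. Each request instantly generates an update, which enters a single server. Service times are i.i.d. copies of $X\in(0,\infty]$, with distribution function $F$ and smallest support point $x_{\min}<\infty$. The value $X=\infty$ represents a lost update.

Each request has a threshold $\theta>0$. Its update is delivered if service ends within time $\theta$, and is dropped at that time otherwise. The next request follows immediately.

Cycle $j$ lies between deliveries $j-1$ and $j$. Let $Y_j$ be its length and $\check X_j$ the service time of the update that ends it. The initial value $\check X_0=x_0\in(0,\infty)$ is arbitrary. The $j$th peak and the average PAoI of a policy $\mathbf s$ are

$$A_j=\check X_{j-1}+Y_j,\qquad \zeta(\mathbf s)=\limsup_{K\to\infty}\frac1K\,\mathbb E\sum_{j=1}^K A_j .$$

Define $C(\theta)=\mathbb E\min(X,\theta)+\mathbb E[X;X\le\theta]$. By [1, Corollary 1 and Theorem 2], the average PAoI of the fixed threshold $\theta$ and the minimum over all policies are

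$$\zeta_\theta=\frac{C(\theta)}{F(\theta)},\qquad \zeta^*=\inf_{\theta:F(\theta)>0}\zeta_\theta . \tag{1}$$

The zero-wait and $x_{\min}$-threshold policies are limiting cases of this infimum. We take (1) as the benchmark throughout.

For $x_{\min}>0$, the *spread* of $F$ is $L(F)=\ln(\zeta^*/x_{\min})$. For a policy that does not depend on $F$, let

$$R_{\mathbf s}(L)=\sup\{\zeta(\mathbf s)/\zeta^*:\ L(F)\le L,\ x_0>0\}.$$

We seek one policy for which $R_{\mathbf s}(L)$ grows slowly.

## III. Distribution-Free Policies and Auxiliary Results

**Definition 1.** A *repetitive* policy draws the threshold sequence of every cycle from the same law, independently of earlier cycles.

**Definition 2.** A *one-sample* policy draws the thresholds of cycle $j$ i.i.d. from a law that depends only on $\check X_{j-1}$. It is *scale-free* if each threshold is $\check X_{j-1}$ times an independent copy of a fixed random variable $V>0$.

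**Definition 3.** The *Pareto-multiplier policy* $\mathbf p_k$, for $k\ge1$, uses the thresholds

$$\theta=M\,U^{-1/(k+1)}.$$

Here $M$ is the largest of the last $k$ delivered service times, and $U$ is a fresh uniform variable for each request. Initially all $k$ stored values equal $x_0$.

The median threshold has no guarantee even at bounded spread. If $X=1$ with probability $1/3$ and $X=H>1$ otherwise, then $\zeta^*\le4$, while the median threshold gives $2\mathbb E X>4H/3$.

For comparison, we record the lower bound of [2] in our notation.

**Lemma 1.** Every repetitive policy has $R_{\mathbf s}(L)\ge(L-1)/4$ for $L>1$.

*Proof.* Put $\ell=L-1$. For $x\in[e^{-\ell},1]$, let $X=x$ with probability $x$, and $X=\infty$ otherwise. Then $\zeta^*=1+x\le2$, and the spread is at most $L$.

Condition on the thresholds of a cycle. Let $t_1,t_2,\dots$ be the amounts of service its requests would receive by time $t$ if all failed. Then $\sum_i t_i\le t$ and $\mathbb P(Y\le t)\le x\,\#\{i:t_i\ge x\}$. Under the probability measure $dx/(\ell x)$, this bound averages to at most $t/\ell$. Hence $\mathbb EY$ averages to at least $\ell/2$. ∎

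Our analysis uses the quantities

$$r(\theta)=\frac{F(\theta)}{\theta},\qquad \rho=\sup_\theta r(\theta),\qquad I_k=\int_0^\infty r(\theta)^k\,\frac{d\theta}{\theta}.$$

Since $r(\theta)\le1/\theta$, the integral $I_k$ is finite when $x_{\min}>0$.

**Lemma 2.** If $I_k<\infty$, then $r$ attains its supremum, $\rho^{k+1}/(k+1)\le I_{k+1}<\infty$, and $\zeta^*\ge1/\rho$.

*Proof.* Monotonicity of $F$ gives

$$r(t)\ge r(\theta)\,\theta/t\qquad(t\ge\theta). \tag{2}$$

Integrating the $k$th power of (2) over $[\theta,2\theta]$ against $dt/t$ shows that $r(\theta)\to0$ as $\theta\to0$. Since $r$ is upper semicontinuous and vanishes at infinity, it attains its supremum. Applying (2) at a maximizer gives the lower bound on $I_{k+1}$. Also $I_{k+1}\le\rho I_k$.

The quantile function of $X$ satisfies $Q(u)\ge u/\rho$. With $p=F(\theta)$ we also have $\theta\ge p/\rho$. Therefore

$$C(\theta)=2\int_0^pQ(u)\,du+\theta(1-p)\ge\frac{p^2+p(1-p)}{\rho}=\frac p\rho. \qquad ∎$$

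## IV. Achievable Average PAoI

The policy $\mathbf p_k$ never estimates the curve $\theta\mapsto\zeta_\theta$. Nevertheless, its PAoI is exactly an average of that curve, weighted toward thresholds with large $F(\theta)/\theta$.

**Theorem 1.** If $I_k<\infty$, then for every initial value $x_0$,

$$\zeta(\mathbf p_k)=\frac1{I_{k+1}}\int_{F(\theta)>0}\zeta_\theta\; r(\theta)^{k+1}\,\frac{d\theta}{\theta}. \tag{3}$$

Moreover,

$$\frac{\zeta(\mathbf p_k)}{\zeta^*}\le1+\frac{\rho I_k}{I_{k+1}}. \tag{4}$$

*Proof.* The exponent $k+1$ makes any $k+1$ consecutive delivered service times exchangeable in steady state, which identifies their law. The details are in Appendix A. ∎

**Theorem 2.** For every $k\ge1$ and every initial value, the following hold.

(a) If $x_{\min}>0$ and $L=L(F)$, then, with $c_k=(k/(k+1))^k$,

$$\frac{\zeta(\mathbf p_k)}{\zeta^*}\le(c_kL)^{1/(k+1)}+3+\frac2k .$$

In particular, $R_{\mathbf p_1}(L)\le\sqrt{L/2}+5$.

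(b) If $u\mapsto\ln F(e^u)$ is concave and $F(\theta)/\theta\to0$ as $\theta\to0$, then $\zeta(\mathbf p_k)\le(2+1/k)\zeta^*$.

(c) If $X$ takes at most $n$ finite values, then $\zeta(\mathbf p_1)\le(2\sqrt n+1)\zeta^*$.

By (a), any memory length $k\ge\ln L$ gives a ratio below $8$. The concavity in (b) holds whenever $\ln X$ has a log-concave density. Thus $\mathbf p_1$ is within a factor $3$ of optimal for all Pareto, log-normal and positively shifted exponential laws. The same is true of Erlang and Weibull laws with shape greater than one.

*Proof.* Choose the time unit so that $\rho=1$, and let $r(\theta_0)=1$. By (4), it suffices to bound $I_k/I_{k+1}$.

(a) We have $x_{\min}\le\theta_0\le1\le\zeta^*$, so $0\le\ln(1/x_{\min})\le L$. For $\lambda\ge1$ let $\phi(z)=z^k-\lambda z^{k+1}$. This function increases up to $z_0=k/((k+1)\lambda)$ and then decreases. Its maximum is $c_k/((k+1)\lambda^k)$.

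On $J=[\theta_0,\theta_0/z_0]$, inequality (2) gives $r(\theta)\ge\theta_0/\theta\ge z_0$. Hence

$$\int_J\phi(r(\theta))\frac{d\theta}\theta\le\int_{z_0}^1\phi(z)\frac{dz}z\le\frac1k-\frac\lambda{k+1}.$$

On $[x_{\min},1]\setminus J$, bound $\phi$ by its maximum. On $(1,\infty)\setminus J$, use $\phi(r(\theta))\le\theta^{-k}$. Adding the three parts gives

$$I_k-\lambda I_{k+1}\le\frac1{k+1}\Big(\frac{c_kL}{\lambda^k}+2+\frac2k-\lambda\Big).$$

The right side is nonpositive for $\lambda=(c_kL)^{1/(k+1)}+2+2/k$.

(b) The function $\ln r(e^u)$ is concave and tends to $-\infty$ in both directions, so $I_k<\infty$. Concavity also gives

$$r\big(\theta_0e^{ku/(k+1)}\big)^{k+1}\ge r(\theta_0e^u)^k .$$

Integrating over $u$ yields $I_k\le(1+1/k)I_{k+1}$.

(c) Let the atoms be $y_i$, with masses $p_i$. Then $I_1=\sum_ip_i/y_i$. Dropping cross terms gives $I_2\ge\frac12\sum_i(p_i/y_i)^2$, so $I_1\le\sqrt{2nI_2}$ by Cauchy–Schwarz. Since $I_2\ge1/2$, we obtain $I_1/I_2\le2\sqrt n$. ∎

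## V. Can One Service Time Be Used Better?

For a scale-free one-sample policy, write $G(v)=\mathbb P(V\ge v)$. Call the policy *balanced* if

$$G(v)=v^{-2}G(1/v)\quad\text{for all }v>0 .$$

The policy $\mathbf p_1$ is balanced, with $G(v)=\min(1,v^{-2})$. Another example is $G(v)=(1+v)^{-2}$.

**Theorem 3.** Let $\mathbf s$ be a scale-free one-sample policy.

(a) If $\mathbf s$ is not balanced, then $R_{\mathbf s}(L)/L^c\to\infty$ as $L\to\infty$, for every $c>0$.

(b) If $\mathbf s$ is balanced, then

$$\liminf_{L\to\infty}\frac{R_{\mathbf s}(L)}{\sqrt L}\ge\frac12\sqrt{\frac{\mathbb EV}{G(1)}}\ge\frac1{\sqrt2},$$

and the last inequality is strict unless $\mathbf s=\mathbf p_1$.

Consequently $R_{\mathbf p_1}(L)\sim\sqrt{L/2}$, and $\mathbf p_1$ is the unique asymptotically optimal policy in this class.

*Proof.* For an unbalanced multiplier we find a geometric grid of service times along which the remembered value drifts away from the best threshold. A balanced multiplier gives a reversible chain, which we evaluate directly. See Appendix C. ∎

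Giving up scale invariance does not remove the square root on finitely supported distributions.

**Theorem 4.** For every one-sample policy and every $n\ge1$, the supremum of $\zeta(\mathbf s)/\zeta^*$ over initial values and laws with at most $n+1$ finite values is at least $\sqrt n/2$.

*Proof.* See Appendix D. ∎

This matches Theorem 2(c) up to a constant factor.

## VI. Related Work

Arafa, Yates and Poor [3] optimize waiting together with a fixed threshold for average AoI. Li, İnce and Uysal [4] treat state-dependent preemption, and Akar et al. [5] tune preemption under Poisson arrivals. These works, like [1], assume that the service-time distribution is known.

The closest work for unknown distributions concerns restarts of Las Vegas algorithms. Suppose run times are at least one and the optimal expected time is $\ell$. Luby et al. [2] show that universal sequences achieve $\Theta(\ell\log\ell)$ in the worst case. Scaman [6] sharpens the upper bound for many distributions, although that worst case remains. Ashur and Har-Peled [7] use i.i.d. power-law thresholds at a fixed scale, and Kuśmierz and Toyoizumi [8] study resetting without a time scale.

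None of these restart rules carries information from one success to the next. Since $\ell\le\zeta^*\le2\ell$, Theorem 2(a) shows that carrying one run time gives a long-run cost of $O(\ell\sqrt{\log 2\ell})$ per success, provided successive tasks share a run-time distribution.

Learning algorithms, such as those of Cayci, Eryilmaz and Srikant [9], obtain sublinear regret under their assumptions by accumulating statistics for candidate thresholds. They use more memory than we allow. Restricting a policy to its last few outcomes goes back to Robbins [10], and time-invariant finite memory was studied by Cover and Hellman [11], both for two-armed bandits. The symmetry behind Theorem 1 is akin to Pareto–uniform conjugacy and to slice sampling [12].

## VII. Numerical Analysis

Formula (3) has a closed form for examples from both families studied in [1]. For Pareto service with scale $1$ and tail index $\alpha$,

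$$\zeta(\mathbf p_1)=\frac{4(\alpha+1)^2}{\alpha(2\alpha+1)}.$$

For Erlang service with shape $2$ and rate $1$, it gives $\zeta(\mathbf p_1)=2+1/(2\ln2-1)$.

| Service law | Minimum $\zeta^*$ | $\mathbf p_1$ | Median threshold | Zero-wait |
|---|---|---|---|---|
| Pareto, $\alpha=1/2$ | 7.46 | 9.00 | 8.00 | $\infty$ |
| Pareto, $\alpha=1$ | 4.72 | 5.33 | 4.77 | $\infty$ |
| Pareto, $\alpha=2$ | 3.32 | 3.60 | 3.76 | 4.00 |
| Pareto, $\alpha=3$ | 2.85 | 3.05 | 3.48 | 3.00 |
| Erlang, shape 2 | 3.54 | 4.59 | 3.57 | 4.00 |

In these cases $\mathbf p_1$ is about 7–30% above the minimum. It does not always beat the two baselines, but both of them have unbounded ratios even at bounded spread.

## VIII. Conclusion

For i.i.d. service times with $x_{\min}>0$, remembering one delivered service time reduces the worst-case price of an unknown distribution from $\Omega(L)$ to at most $\sqrt{L/2}+5$. The leading term is optimal among scale-free one-sample policies, and only one multiplier attains it.

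Theorems 3 and 4 assume that thresholds are i.i.d. within a cycle. We have not determined whether policies that also use the elapsed time can do better, or whether the exponent $1/(k+1)$ is optimal for $k\ge2$. All results concern long-run averages, and we give no convergence rate.

## Appendix

### A. Proof of Theorem 1

***Step 1: The invariant law.*** The windows $W_j=(\check X_{j-k+1},\dots,\check X_j)$ form a Markov chain. Integrals against $F$ below are over finite values. If the window has maximum $M$, then

$$\mathbb P(\theta\ge y)=\big(M/\max(M,y)\big)^{k+1}.$$

The next delivered service time therefore has law $\max(M,y)^{-(k+1)}F(dy)/\psi(M)$, where

$$\psi(M)=\int\max(M,y)^{-(k+1)}F(dy)=(k+1)\int_M^\infty F(\theta)\,\theta^{-k-2}\,d\theta .$$

Let $\nu(d\mathbf x)=\psi(\max\mathbf x)\,F^{\otimes k}(d\mathbf x)/Z$. By Fubini's theorem, the normalizing constant is $Z=(k+1)I_{k+1}$. Under $\nu$, the window and the next value have joint law

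$$Z^{-1}\max(x_1,\dots,x_{k+1})^{-(k+1)}\,F(dx_1)\cdots F(dx_{k+1}). \tag{5}$$

This law is symmetric, so $\nu$ is invariant. The stationary chain is ergodic because its $k$-step kernel has a positive density with respect to $\nu$.

***Step 2: The average PAoI.*** By Wald's identity, the conditional mean of $Y_{j+1}+\check X_{j+1}$ given $W_j$ is

$$g(W_j)=\frac{\mathbb E\,C(\theta)}{\mathbb E\,F(\theta)}=\frac{k+1}{\psi(M)}\int_M^\infty C(\theta)\,\theta^{-k-2}\,d\theta .$$

Fubini's theorem gives

$$\int g\,d\nu=\frac1{I_{k+1}}\int_0^\infty C(\theta)F(\theta)^k\,\theta^{-k-2}\,d\theta. \tag{6}$$

This is the right side of (3). It is finite because $C(\theta)\le2\theta$.

Now start from $x_0$, and let $M_j=\max(x_0,\check X_1,\dots,\check X_j)$. In cycle $j\le k$ the window maximum is $M_{j-1}\ge x_0$. Each request in these cycles thus succeeds with probability at least $p_0=x_0^{k+1}\psi(x_0)>0$. These cycles have finite means, since $\mathbb E[Y_j\mid W_{j-1}]\le2M_{j-1}/p_0$ and $M_j\le M_{j-1}+Y_j$.

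The density of $W_k$ with respect to $F^{\otimes k}$ is at most

$$p_0^{-k}\prod_{j=1}^k\Big(\frac{M_{j-1}}{M_j}\Big)^{k+1}=p_0^{-k}\Big(\frac{x_0}{\max(x_0,\max W_k)}\Big)^{k+1}.$$

For any $a$ with $F(a)>0$ we have $\psi(M)\ge F(a)\max(a,M)^{-(k+1)}$. Hence $W_k$ has a bounded density with respect to $\nu$.

The $L^1$ ergodic theorem now shows that $K^{-1}\mathbb E\sum_{j\le K}(Y_j+\check X_j)$ converges to (6). The bounded density also keeps $\mathbb E\check X_K$ bounded. Since

$$\sum_{j\le K}A_j=x_0-\check X_K+\sum_{j\le K}(Y_j+\check X_j),$$

formula (3) follows.

***Step 3: The bound.*** Normalize $\rho=1$, and write $\zeta(\mathbf p_k)=\mathbb E_\nu Y+\mathbb E_\nu\check X$. Replacing $C(\theta)$ in (6) by $\mathbb E\min(X,\theta)\le\theta$ gives $\mathbb E_\nu Y\le I_k/I_{k+1}$.

Bounding one coordinate in (5) by the maximum gives

$$\mathbb E_\nu\check X\le\frac kZ\int_0^\infty r(\theta)^{k+1}d\theta\le\frac kZ\Big(I_{k+1}+\int_1^\infty(\theta-1)\theta^{-k-2}d\theta\Big).$$

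The last integral equals $1/(k(k+1))$, which is at most $I_{k+1}/k$ by Lemma 2. Thus $\mathbb E_\nu\check X\le1$. Since $\zeta^*\ge1$, this proves (4). ∎

### B. Test Distributions

For a one-sample policy with remembered value $x$, let $G_x(y)=\mathbb P(\theta\ge y)$ and $m(x)=\mathbb E\theta$. Two degenerate cases give an infinite ratio when $x_0=x$:

- If $G_x(y)=0$ for some finite $y$, take $X\equiv y$.
- If $m(x)=\infty$, take $X=1$ or $X=\infty$ with equal probabilities.

Both laws have one finite value and spread at most $\ln3$. We may therefore assume that $G_x(y)>0$ and $m(x)<\infty$ for all finite $x,y$.

Let $y_0,\dots,y_n$ be points that pairwise differ by a factor of at least $b>1$, and put $B=b/(b-1)$. Give one *favored* index $*$ the weight $w_*=1$, and every other index the weight $w_j=\varepsilon\in(0,1]$. For $\mu\in(0,1)$, the *test distribution* puts mass $tw_jy_j$ on $y_j$ and mass $1-\mu$ on $\infty$, where $t=\mu/\sum_jw_jy_j$.

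Define

$$a_{ij}=\frac{y_j\,G_{y_i}(y_j)}{m(y_i)}.$$

Let $\pi$ be the stationary law of the continuous-time chain with rates $a_{ij}w_j$. Put $\Lambda=\sum_{i,j}\pi_ia_{ij}w_j$, including the diagonal terms.

**Lemma 3.** We have $\sum_ja_{ij}\le B$ for every $i$. Moreover, for every initial value,

$$\frac{\zeta(\mathbf s)}{\zeta^*}\ge\frac{1-\mu}{(1+\mu)\Lambda},\qquad \Lambda\le B(\pi_*+\varepsilon),\qquad L(F)\le\ln\frac{2(n+1)\max_jy_j}{\mu\min_jy_j}. \tag{7}$$

*Proof.* The intervals $(y_j/b,y_j]$ are disjoint and have lengths $y_j/B$. Since $G_x$ is nonincreasing and integrates to $m(x)$, the row sums are at most $B$.

Let $q_i=\sum_ja_{ij}w_j$. In state $y_i$, a request delivers $y_j$ with probability $t\,m(y_i)a_{ij}w_j$. The delivered values thus form an irreducible chain with stationary law $\pi_iq_i/\Lambda$. A request lasts at least $(1-\mu)m(y_i)$ on average, so a cycle from $y_i$ has mean length at least $(1-\mu)/(tq_i)$. Hence $\zeta(\mathbf s)\ge(1-\mu)/(t\Lambda)$.

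The fixed threshold $y_*$ gives $\zeta^*\le(1+\mu)/t$. This proves the first and third bounds.

By stationarity, the terms of $\Lambda$ with $j=*$ sum to $\pi_*q_*\le B\pi_*$. The remaining terms sum to at most $B\varepsilon$. ∎

We will use one consequence repeatedly. Take $R\ge1$, $\mu=1/2$ and $\varepsilon=1/(6BR)$. If the policy has ratio at most $R$ on the test distribution, then (7) gives

$$\pi_*\ge\varepsilon. \tag{8}$$

On two points with $i$ favored, $\pi_i=a_{ji}/(a_{ji}+\varepsilon a_{ij})$. If the ratio is at most $R$ for both choices of favored point, it follows that

$$\varepsilon^2\le a_{ji}/a_{ij}\le\varepsilon^{-2}. \tag{9}$$

### C. Proof of Theorem 3

For a scale-free policy, $a_{ij}=\kappa(y_j/y_i)$, where $\kappa(v)=vG(v)/\mathbb EV$. Balance means that $\kappa(v)=\kappa(1/v)$. Also,

$$vG(1)/\mathbb EV\le\kappa(v)\le v/\mathbb EV\qquad(v\le1). \tag{10}$$

***Step 1: Balanced policies.*** Take $y_j=b^j$ for $0\le j\le n$, and favor index $0$. By symmetry, $\pi_j$ is proportional to $w_j$. With $\varepsilon=\sqrt{\kappa(1)/(nB)}$,

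$$\Lambda\le\frac{\kappa(1)+2B\varepsilon+nB\varepsilon^2}{n\varepsilon}=2\sqrt{\frac{\kappa(1)B}n}+\frac{2B}n .$$

By (7), spread at most $L$ permits $n=(1-o(1))L/\ln b$. Therefore

$$\liminf_{L\to\infty}\frac{R_{\mathbf s}(L)}{\sqrt L}\ge\frac{1-\mu}{1+\mu}\cdot\frac1{2\sqrt{\kappa(1)B\ln b}}.$$

Let $\mu\to0$ and $b\to1$, so that $B\ln b\to1$. This gives the first inequality in (b).

Balance implies $\mathbb EV=2\int_0^1G(v)\,dv\ge2G(1)$. Equality forces $G$ to be constant on $(0,1]$, and this constant is $1$ because $V>0$. Then $G(v)=\min(1,v^{-2})$, which completes (b).

***Step 2: An unbalanced policy drifts on some grid.*** By (10), the sum

$$D(b)=\sum_{i\ge1}i\,[\kappa(b^i)-\kappa(b^{-i})]$$

is well defined in $(-\infty,\infty]$. Suppose it vanishes for every $b>1$. Then

$$\kappa(b)\le\sum_{i\ge1}i\,\kappa(b^{-i})\le\frac{b}{(b-1)^2\,\mathbb EV}.$$

So $\gamma(d)=d\,[\kappa(e^d)-\kappa(e^{-d})]$ decays exponentially as $d\to\infty$, and $\sum_{i\ge1}\gamma(id)=0$ for every $d>0$. Writing $\operatorname{mob}$ for the Möbius function, absolute convergence gives

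$$0=\sum_{l\ge1}\operatorname{mob}(l)\sum_{i\ge1}\gamma(ild)=\sum_{j\ge1}\gamma(jd)\sum_{l\mid j}\operatorname{mob}(l)=\gamma(d).$$

The policy is then balanced.

An unbalanced policy therefore has $D(b)\ne0$ for some $b$, which we fix. For $i\in\mathbb Z$, put $y_i=b^i$ if $D(b)>0$ and $y_i=b^{-i}$ otherwise. With $\kappa_i=\kappa(y_i)$ we have $a_{ij}=\kappa_{j-i}$, and there is a finite $N$ such that

$$\beta:=\sum_{i\ge1}i\,\kappa_{-i}<\sum_{i=1}^Ni\,\kappa_i. \tag{11}$$

***Step 3: Drift makes the favored state rare.*** Suppose $R_{\mathbf s}(L)\le L^c$ for arbitrarily large $L$. Along these values take

$$n=\Big\lfloor\frac L{2\ln b}\Big\rfloor,\qquad \mu=\frac12,\qquad \varepsilon=\frac1{6BL^c}.$$

For large $L$, all test distributions on subsets of $\{y_0,\dots,y_n\}$ have spread at most $L$. By (9) and (10),

$$\big|\ln(\kappa_i\,b^{|i|})\big|=O(\ln n)\quad\text{uniformly for }1\le|i|\le n. \tag{12}$$

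Use all $n+1$ points and favor index $0$. Put $h=\lceil n^{1/3}\rceil$ and

$$f(j)=\min(1,e^{1-j/h}),\qquad \Gamma(j)=\frac1\varepsilon\sum_{l=0}^n\kappa_{l-j}\,w_l\,[f(l)-f(j)].$$

Stationarity gives $\sum_j\pi_j\Gamma(j)=0$.

For $j\le h$ the value $f(j)$ is maximal, so $\Gamma(j)\le0$. Keeping only the term $l=2h$ gives $\Gamma(0)\le-\kappa_{2h}/2$.

For $j>h$, the terms with $l<j$ sum to at most

$$f(j)\Big[\sum_{i=1}^n\kappa_{-i}(e^{i/h}-1)+\frac{\kappa_{-j}\,e^{j/h}}{\varepsilon}\Big]=\frac{f(j)}h\,(\beta+o(1)),$$

uniformly in $j$. Indeed, dominated convergence handles $i\le h$, since there $h(e^{i/h}-1)\le2i$. By (12), the rest of the bracket is at most $n^{O(1)}\sum_{i>h}(e^{1/h}/b)^i=o(1/h)$.

The terms with $l>j$ are nonpositive. If $h<j\le n-N$, they sum to at most

$$-\frac{f(j)}h\Big(\sum_{i=1}^Ni\,\kappa_i-o(1)\Big).$$

For large $L$, (11) thus gives $\Gamma(j)\le0$ when $h<j\le n-N$. For $j>n-N$ we have $\Gamma(j)\le f(n-N)$. Stationarity now yields

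$$\tfrac12\,\pi_0\,\kappa_{2h}\le f(n-N).$$

By (8) and (12), the left side is at least $e^{-O(n^{1/3})}$. The right side is $e^{-(1+o(1))n^{2/3}}$, a contradiction. Since $c$ was arbitrary, (a) follows. The final assertion of the theorem follows from (a), (b) and Theorem 2(a). ∎

### D. Proof of Theorem 4

Let $R\ge1$ be the supremum in the theorem, and assume it is finite. Lemma 3 with a single point $y$ and $\mu=1/2$ gives $m(y)\le3Ry$. Hence $m(y)\to0$ as $y\to0$. Also, $G_x(y)\to1$ as $y\to0$ for each fixed $x$.

Given $\delta\in(0,1/2]$, we can therefore choose $y_0>\dots>y_n$ successively so that

$$y_{j+1}\le\delta y_j,\qquad m(y_{j+1})\le\delta\,m(y_j),\qquad G_{y_i}(y_j)\ge\tfrac12\quad(i<j).$$

For $i<j$, give the undirected edge $\{i,j\}$ the weight $\sigma_{ij}=y_j/m(y_i)$. Then $\sigma_{ij}/2\le a_{ij}\le\sigma_{ij}$. By (9) with $B=2$, the entry $a_{ji}$ is also within a factor of $\sigma_{ij}$ that depends only on $R$.

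Suppose a spanning tree contains an edge $\{i,j\}$ with $j\ge i+2$. After deleting it, some edge $\{l,l+1\}$ with $i\le l<j$ reconnects the tree, and $\sigma_{l,l+1}\ge\sigma_{ij}/\delta$. Repeating this exchange leads to the path $0,1,\dots,n$. Every other spanning tree thus has a weight product at most $\delta$ times that of the path.

The Markov chain tree theorem [13] states that $\pi_i$ is proportional to the sum, over spanning trees oriented toward $i$, of the products of their transition rates. The path oriented toward $i$ contributes

$$\tau_i\,w_i\prod_{l=1}^{n-1}w_l,\qquad\text{where}\quad \tau_i=\prod_{l<i}a_{l,l+1}\prod_{l>i}a_{l,l-1}.$$

Now take $\varepsilon=n^{-1/2}$, and favor an index that minimizes $\tau_i$. Then

$$\pi_*=(1+O(\delta))\,\frac{\tau_*}{\sum_j\tau_jw_j}\le\frac{1+O(\delta)}{1+\sqrt n},$$

where the implied constants depend only on $n$ and $R$. Apply (7) with $B=1/(1-\delta)$, and let $\delta,\mu\to0$. This gives

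$$R\ge\Big(\frac1{1+\sqrt n}+\frac1{\sqrt n}\Big)^{-1}\ge\frac{\sqrt n}2. \qquad ∎$$
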